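# A short proof that weak limits of the kernel density process in the uniform topology vanish almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be a kernel density estimator on $\mathbb R^d$, built from independent and identically distributed observations and a bounded integrable kernel, and let $f_n$ be its expectation. Stupfler (2016) proved that, for a nonrandom sequence $r_n=o(\sqrt n)$ and a Borel set $S$, any tight Borel measurable weak limit of $r_n(\hat f_n-f_n)$ in $\ell^\infty(S)$ is almost surely zero almost everywhere. We prove this in a few lines, by applying Chebyshev's inequality and the portmanteau inequality to countably many closed sets. The proof needs no duality, no criterion for the equality of two laws and no tightness assumption. For continuous kernels, it shows that the limit vanishes everywhere when $S$ has positive measure around each of its points. We also give an elementary proof of non-convergence at the rate of uniform consistency, for continuous, nonnegative, compactly supported kernels and under conditions on the density and the bandwidth.

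**AMS Subject Classifications:** 60F17, 62G07, 62G20.

**Keywords:** Kernel density estimator, weak convergence, $\ell^\infty$ space, portmanteau theorem.

## 1 Introduction

Let $X,X_1,X_2,\ldots$ be independent random vectors in $\mathbb R^d$ with common density $f$. Given an integrable function $K$ with integral 1 and nonrandom positive bandwidths $h=h(n)\to0$, put $K_h(u)=h^{-d}K(u/h)$. The estimator of Rosenblatt (1956) and Parzen (1962) and its expectation are

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i)\qquad\text{and}\qquad f_n(x)=\mathbb E\,K_h(x-X).$$

For a nonrandom sequence $(r_n)$ of positive numbers, we consider the process

$$Z_n=r_n(\hat f_n-f_n).$$

Under classical conditions, $Z_n(x)$ is asymptotically normal at a fixed point $x$ when $r_n=\sqrt{nh^d}$. The question is whether the whole function $Z_n$ can have a nontrivial limit in law.

In Lebesgue spaces the answer is negative when $r_n=o(\sqrt n)$. Extending work of Ruymgaart (1998), Nishiyama (2011) showed that for a square-integrable kernel, 0 is the only possible Borel measurable weak limit in $L^2(\mathbb R^d)$. Stupfler (2014) obtained the corresponding result in $L^p$ spaces with a bounded weight, for $1\le p<\infty$ and $K\in L^p$. Both papers rely on the separability of these spaces and on the description of their duals.

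The main theorem of Stupfler (2016) deals with the nonseparable space $\ell^\infty(S)$ of bounded functions on a Borel set $S$ of positive measure. It states that if $K$ is bounded and $r_n=o(\sqrt n)$, then a tight Borel measurable weak limit of $Z_n$ almost surely vanishes almost everywhere on $S$. The proof given there, the only one we know of, works with a family of countably additive measures inside the dual of $L^\infty(S)$. Its central step (Proposition 1 of that paper) is that these functionals determine tight laws on $L^\infty(S)$. This is obtained from the Cramér–Wold device and a uniqueness lemma of Stone–Weierstrass type for vector lattices. A variance bound then identifies the limit law. One could also try to transfer the problem to $L^2$, as Babii (2016) does for continuous processes arising in ill-posed models, but this would leave the work to an $L^2$ theorem.

The point of the present note is that no law has to be identified. The conclusion says that the limit lies in a certain set, that of the functions vanishing almost everywhere. The Borel functions in this set form a countable intersection of closed subsets of $\ell^\infty(S)$, each of which contains $Z_n$ with probability tending to 1. Any weak limit therefore lies in all of them. This replaces the whole functional-analytic part of the earlier proof, and with it the need for tightness.

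The ingredients are not new. The variance bound for integrals of $Z_n$ is the one used by Nishiyama (2011) and Stupfler (2014, 2016), specialized to indicator functions. The portmanteau inequality is used in the proof of Theorem 2 of Stupfler (2016), to pass continuity of the paths to the limit. Our contribution is the choice of closed sets which makes these two tools sufficient.

Section 2 contains the proof of the main theorem, followed by two applications to continuous kernels. Section 3 indicates other settings to which the argument applies. Results of Stupfler (2016) are numbered as in the preprint version listed in the references.

## 2 Main results

Throughout, $S\subset\mathbb R^d$ is a Borel set of positive Lebesgue measure, and $K$ is a bounded, integrable Borel function with integral 1. We write $\|K\|_1=\int|K|$ and equip $\ell^\infty(S)$ with the norm $\|g\|_{\infty,S}=\sup_{x\in S}|g(x)|$. Every sample path of $Z_n$ is a bounded Borel function, the measurability of $f_n$ being part of Fubini's theorem.

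Weak convergence is meant in the usual sense for possibly nonmeasurable maps (van der Vaart and Wellner, 1996, Definition 1.3.3). Thus $Z_n$ converges weakly to a Borel measurable random element $G$ of $\ell^\infty(S)$ if $\mathbb E^*\varphi(Z_n)\to\mathbb E\,\varphi(G)$ for all bounded continuous $\varphi:\ell^\infty(S)\to\mathbb R$, where the star denotes outer expectation. We shall use the portmanteau inequality

$$\limsup_{n\to\infty}\mathbb P^*(Z_n\in F)\le\mathbb P(G\in F)\qquad\text{for every closed }F\subset\ell^\infty(S).\tag{1}$$

It follows by applying the definition to the functions $g\mapsto(1-m\operatorname{dist}(g,F))^+$, which decrease to the indicator of $F$ as $m\to\infty$.

Our first result is Theorem 1 of Stupfler (2016), without the assumption that $G$ is tight.

**Theorem 1.** *Suppose that $r_n/\sqrt n\to0$ and that $Z_n$ converges weakly in $\ell^\infty(S)$ to a Borel measurable random element $G$. Then, with probability 1, $G(x)=0$ for almost every $x\in S$.*

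**Proof of Theorem 1.** For a box $Q=\prod_{k=1}^d(a_k,b_k]$ with rational endpoints and a rational $\varepsilon>0$, let

$$F_{Q,\varepsilon}=\Big\{g\in\ell^\infty(S):\ g\text{ is a Borel function and }\Big|\int_{S\cap Q}g(x)\,dx\Big|\le\varepsilon\Big\}.$$

This set is closed, because uniform limits preserve measurability and commute with integration over a bounded set.

For each $n$, the variables $Y_i=\int_{S\cap Q}K_h(x-X_i)\,dx$ are independent and satisfy $|Y_i|\le\|K\|_1$. By Fubini's theorem and Chebyshev's inequality,

$$\mathbb P(Z_n\notin F_{Q,\varepsilon})=\mathbb P\Big(\Big|\frac{r_n}{n}\sum_{i=1}^n(Y_i-\mathbb EY_i)\Big|>\varepsilon\Big)\le\frac{r_n^2\,\|K\|_1^2}{n\,\varepsilon^2}\longrightarrow0.$$

Hence $\mathbb P(G\in F_{Q,\varepsilon})=1$ by (1). There are countably many pairs $(Q,\varepsilon)$, so with probability 1, $G$ belongs to all the sets $F_{Q,\varepsilon}$.

A function $g$ belonging to all these sets is bounded and Borel, and $\int_{S\cap Q}g=0$ for every rational box $Q$. The measures $g^+\mathbb 1_S\,dx$ and $g^-\mathbb 1_S\,dx$ are then finite and equal on the rational boxes. These boxes form a countable $\pi$-system which covers $\mathbb R^d$ and generates its Borel sets. The two measures therefore coincide, which means that $g=0$ almost everywhere on $S$. ∎

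**Remark 1.** The proof does not require $Z_n$ to be measurable as a map into $\ell^\infty(S)$. Since its paths are Borel functions, $\{Z_n\notin F_{Q,\varepsilon}\}$ is the ordinary event written in terms of the $Y_i$. Nor are the paths of $G$ assumed to be Borel functions: that they almost surely are is a consequence of the proof.

**Remark 2.** The words "almost every" cannot be replaced by "every". Let $f$ be the uniform density on $[-1,1]$, and take $K(u)=(1-|u|)^+$, $h=n^{-1/2}$, $r_n=\sqrt{nh}$ and $S=\{0\}\cup[2,3]$. Almost surely $Z_n$ vanishes on $[2,3]$, while $Z_n(0)$ converges in law to a normal variable $\zeta$ with mean 0 and variance $1/3$, by Lindeberg's theorem. So $Z_n$ converges weakly to $\zeta\mathbb 1_{\{0\}}$.

For continuous kernels, this phenomenon is ruled out by the following condition.

$(H)$ Every open ball centered at a point of $S$ meets $S$ in a set of positive Lebesgue measure.

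Theorem 2 of Stupfler (2016) assumes in addition that $S$ is $\sigma$-compact, in order to recover tightness on compact subsets. That assumption is no longer needed.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose also that $K$ is continuous and that $S$ satisfies $(H)$. Then, with probability 1, $G(x)=0$ for every $x\in S$.*

**Proof of Theorem 2.** The paths of $\hat f_n$ are continuous, and so is $f_n$ by dominated convergence. The bounded continuous functions form a closed subset of $\ell^\infty(S)$, so $G$ is almost surely continuous by (1). By $(H)$, a continuous function on $S$ which is nonzero at some point is nonzero on a set of positive measure. Theorem 1 now gives the result. ∎

We turn to the existence of a limit, which depends on how $r_n$ compares with

$$v_n=\sqrt{nh^d/|\log h|}.$$

When $r_n/v_n\to0$, the convergence of $Z_n$ to 0 is immediate from the upper bound of Giné and Guillou (2002), under their assumptions. This is Theorem 3(i) of Stupfler (2016); it does not involve Theorems 1 and 2, and we do not reprove it. Part (ii) of that theorem, on non-convergence, is derived there from the exact almost sure asymptotics of Giné and Guillou. A crude lower bound in probability is enough, and we obtain one by the second moment method. The device, an average of likelihood ratios attached to disjoint bumps, is borrowed from the theory of minimax lower bounds in the uniform norm, which goes back to Khasminskii (1978).

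**Theorem 3.** *Let $K$ be continuous, nonnegative and compactly supported, and let $v_n\to\infty$. Suppose that $S$ contains a nonempty open cube $U$ on which $a\le f\le b$, for constants $0<a\le b<\infty$. If $r_n/v_n\to c\in(0,\infty]$, then $Z_n$ has no Borel measurable weak limit in $\ell^\infty(S)$.*

These assumptions follow from those of Theorem 3(ii) of Stupfler (2016). In particular, $f$ is there continuous and positive at some interior point of $S$, which provides $U$.

**Proof of Theorem 3.** Suppose that $Z_n$ converges weakly to $G$. Restriction to $U$ is continuous, so $Z_n$ also converges weakly in $\ell^\infty(U)$. The variable $\|Z_n\|_{\infty,U}$, which is measurable by continuity of the paths, converges in law to $\|G\|_{\infty,U}<\infty$. If $c=\infty$, then $v_n/r_n\to0$. If $c<\infty$, then $r_n/\sqrt n\to0$, so $\|G\|_{\infty,U}=0$ almost surely by Theorem 2 applied to $U$. In both cases,

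$$v_n\|\hat f_n-f_n\|_{\infty,U}=\frac{v_n}{r_n}\|Z_n\|_{\infty,U}\longrightarrow0\quad\text{in probability.}\tag{2}$$

We show that (2) is false. From now on $n$ is large. Let $K$ be supported in $[-R,R]^d$. For a constant $C>0$, there are $N\ge Ch^{-d}$ points $x_1,\ldots,x_N$ such that the cubes $x_j+[-Rh,Rh]^d$ are disjoint and contained in $U$. With $\xi_j=K((x_j-X)/h)$ and $\kappa=\int K^2$, we have

$$\xi_j\xi_k=0\ \ (j\ne k),\qquad\mathbb E\xi_j=h^df_n(x_j)\le bh^d,\qquad a\kappa h^d\le\mathbb E\xi_j^2\le b\kappa h^d.$$

Put $\delta=\sqrt{d/(8b\kappa)}$ and $\lambda=\delta/v_n$, so that $\lambda\to0$ and $nh^d\lambda^2=\delta^2|\log h|$. Define

$$\eta_j=e^{\lambda\xi_j}-1,\qquad u_j=\mathbb E\eta_j,\qquad L_j=\frac{\exp\big(\lambda nh^d\hat f_n(x_j)\big)}{(1+u_j)^n}.$$

Since $0\le\lambda\xi_j\le1$, we have $0\le\lambda\xi_j+\lambda^2\xi_j^2/2\le\eta_j\le2\lambda\xi_j$. Independence of the observations gives $\mathbb EL_j=1$ and, for $j\ne k$,

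$$\mathbb E(L_jL_k)=\Big(\frac{1+u_j+u_k}{(1+u_j)(1+u_k)}\Big)^n\le1,\qquad\mathbb EL_j^2=\Big(1+\frac{\operatorname{Var}\eta_j}{(1+u_j)^2}\Big)^n\le e^{4b\kappa nh^d\lambda^2}=h^{-d/2}.$$

The average of the $L_j$ thus has mean 1 and variance at most $h^{-d/2}/N\to0$. Consequently, with probability tending to 1, $L_j\ge1/2$ for some $j$.

Moreover, for all $j$ and all large $n$,

$$\log(1+u_j)\ge u_j-\frac{u_j^2}{2}\ge\lambda h^df_n(x_j)+\lambda^2h^d\Big(\frac{a\kappa}{2}-2b^2h^d\Big)\ge\lambda h^df_n(x_j)+\frac{a\kappa}{4}\lambda^2h^d.$$

Taking logarithms in $L_j\ge1/2$ and dividing by $\delta|\log h|=\lambda nh^d/v_n$, we obtain

$$v_n\big(\hat f_n(x_j)-f_n(x_j)\big)\ge\frac{a\kappa\delta}{4}-\frac{\log2}{\delta|\log h|}.$$

The right-hand side has a positive limit, which contradicts (2). ∎

## 3 Concluding remarks

The proof of Theorem 1 uses only two properties of the process: its paths are bounded Borel functions, and its integral over each set $S\cap Q$ tends to 0 in probability. Neither the existence of the density $f$ nor the condition $h\to0$ plays a role. Removing tightness is a modest gain in generality, since Borel laws met in practice are tight (see van der Vaart and Wellner, 1996, Section 1.3). The benefit is that tightness never has to be checked, as the proof of Theorem 2 illustrates.

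The same proof applies to any estimator $n^{-1}\sum_{i=1}^nk_n(x,X_i)$ such that each $k_n$ is a bounded Borel function of two variables and

$$M=\sup_n\,\sup_y\int|k_n(x,y)|\,dx<\infty.$$

One only has to replace $\|K\|_1$ by $M$. An example is the wavelet estimator discussed in Section 3 of Stupfler (2016), for which

$$k_n(x,y)=2^{j_n}\sum_{k\in\mathbb Z}\Phi(2^{j_n}x-k)\,\Phi(2^{j_n}y-k).$$

If $\Phi$ is a bounded Borel function with compact support, then $M\le\|\Phi\|_1\sup_t\sum_k|\Phi(t-k)|<\infty$.

Finally, the uniform norm enters only through the closedness of the sets $F_{Q,\varepsilon}$. Let $\mu$ have a bounded Lebesgue density and let $1\le p<\infty$. The sets $\{g:|\int_Qg\,d\mu|\le\varepsilon\}$ are closed in $L^p(\mathbb R^d,\mu)$ by Hölder's inequality, and the variables $\int_QK_h(x-X_i)\,d\mu(x)$ are uniformly bounded. For $K\in L^1\cap L^p$ and $r_n=o(\sqrt n)$, the argument therefore also recovers the result of Nishiyama (2011) and Stupfler (2014) that any Borel measurable weak limit of $Z_n$ in this space is 0.
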